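# Decentralized Robust Kernel-Based Learning on Grids Escapes Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decentralized robust kernel-based gradient descent algorithm of Yu, Shi and Zhou at a fixed scaling parameter $\sigma$, where outliers create spurious local minima. We ask whether a network can learn a function that the centralized algorithm never approaches, given the same i.i.d. sample, loss, stepsize and initialization. The answer is yes on large grids of dimension at least two. For piecewise constant kernels, an agent running the unmodified algorithm approaches the global minimizer of the robust risk with high probability, however many local minima there are. In a two-point example the grid succeeds, while the centralized algorithm, expanders and cycles stay trapped for all time. The largest local sample size that permits escape is of order $\log m$, where $m$ is the number of agents. With a projection step, our main theorem applies to every Mercer kernel. It gives the optimal contamination threshold $1/2$ in isotropic mixed linear regression. It also gives minimax nonparametric rates, with one sample per agent and fixed $\sigma$, on distributions for which the centralized algorithm is inconsistent.

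## 1. Introduction

Distributed learning is used when data are too large or too sensitive to be pooled. Its theory usually takes the pooled algorithm as the ideal and bounds what is lost by distributing it. In this paper we show that, for robust losses, the comparison can go the other way.

Let $\rho$ be a Borel probability measure on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a compact metric space. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. A windowing function $W$ with $W'>0$ and a scale $\sigma>0$ define the robust risk and its score,
$$\mathcal E(f)=\frac{\sigma^2}{2}\int W\Big(\frac{(f(x)-y)^2}{\sigma^2}\Big)d\rho,\qquad \psi(\xi)=W'\Big(\frac{\xi^2}{\sigma^2}\Big)\xi .$$
We assume that $\psi$ is bounded and $\Lambda$-Lipschitz. This covers the Cauchy loss, the Fair loss and the Welsch loss $W(x)=1-e^{-x/2}$. For a probability measure $\pi$, write
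$$g_\pi(f)=\int\psi(f(x)-y)K_x\,d\pi .$$
Then $g_\rho=\nabla\mathcal E$ and $\|g_\pi(f)\|_K\le G:=\kappa\|\psi\|_\infty$.

Optimal rates for decentralized kernel least squares were proved in [2, 3]. For windowed losses, they were obtained for centralized gradient descent in [4], for the decentralized algorithm by Yu, Shi and Zhou [1], and recently for divide-and-conquer schemes in [5]. These robust results let $\sigma$ grow polynomially with the sample size, so that the algorithm becomes a perturbation of least squares. At fixed $\sigma$, the analyses [6, 7] work by excluding spurious stationary points. For the Welsch loss, the guarantee of [7] needs a contamination level that is exponentially small in the squared radius of the parameter set. In nonconvex optimization, decentralized gradient descent is known to reach stationary points [8], and global guarantees have been obtained by injecting annealing noise [9].

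We now state the algorithm. An i.i.d. sample $D$ from $\rho$ is split among $m$ agents into sets $D_v$ of size $n$. Let $g_v$ and $g_D$ denote $g_\pi$ for the empirical measures of $D_v$ and $D$. Given a doubly stochastic matrix $M$ and a stepsize $\alpha$, set $f_{0,v}=0$ and
$$\phi_{t,v}=\Pi\big(f_{t,v}-\alpha g_v(f_{t,v})\big),\qquad f_{t+1,u}=\sum_vM_{uv}\phi_{t,v}.\tag{1.1}$$
Here $\Pi$ is the projection onto a compact convex set $\mathcal F\subset\mathcal H_K$ containing $0$. Without $\Pi$, this is the algorithm of [1]. The choice $M=\frac1m\mathbf 1\mathbf 1^T$ gives the *centralized algorithm*.

Our question is whether a sparse $M$ can take (1.1) out of a local minimum that traps the centralized algorithm. We show that a grid can. Somewhere in a large grid, a patch of agents happens to hold unusually favorable data and moves to the correct well. Its boundary then advances, because that well is deeper. In dimension at least two, the boundary can go around patches of unfavorable data. An expander averages the favorable patch away, and on a cycle unfavorable patches block it.

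The closest earlier phenomenon we know is threshold saturation in spatially coupled codes [10, 11], including multidimensional coupling as a remedy for burst errors [12]. There the seed is built into the system and the recursion is deterministic. Here the seed and the obstacles both come from an i.i.d. sample, and the iterates lie in a Hilbert space. We borrow the area rule and sliding barriers from bistable reaction–diffusion equations [13, 14], the use of convex sets for systems from [15], and the picture of rare critical droplets from bootstrap percolation [16].

**Notation.** Unless stated otherwise, constants $c,C>0$ may depend on the learning problem, the target accuracy and the grid dimension, but not on $\alpha,n,m,t$. Inner products are those of $\mathcal H_K$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$.

## 2. Main results and discussions

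### Network topologies

The *$d$-dimensional grid of side $\ell$* is the torus $(\mathbb Z/\ell\mathbb Z)^d$, so that $m=\ell^d$. Each agent gives weight $1/(2d+1)$ to itself and to each neighbor. The case $d=1$ is the cycle. For general $M$, let $\gamma_M=\|M-\frac1m\mathbf 1\mathbf 1^T\|$. Expanders are families for which $1-\gamma_M$ is bounded below.

### Analysis framework and main results

Fix a nonempty closed convex target $\mathcal C\subset\mathcal F$, usually a single function. Put $q(f)=\operatorname{dist}_K(f,\mathcal C)$ and $b=\max_{\mathcal F}q$. Outside $\mathcal C$, the gradient $\nabla q$ is the unit vector pointing away from $\mathcal C$. Fix an accuracy $\eta>0$. We use two conditions.

**(A) Area condition.** There is a Lipschitz function $h$ on $[0,b]$ such that
$$\langle g_\rho(f),\nabla q(f)\rangle\ge h(q(f))\quad(f\in\mathcal F\setminus\mathcal C),\qquad \int_0^wh>0\quad(\eta\le w\le b).$$

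**(S) Seed condition.** There is a probability measure $\rho'$, with bounded density with respect to $\rho$, such that $\langle g_{\rho'}(f),\nabla q(f)\rangle>0$ on $\mathcal F\setminus\mathcal C$.

Arguments that exclude spurious stationary points need $h$ to be positive. Condition (A) needs only its integral to be positive, so it allows local minima. In a contamination model, $\rho'$ will be the law of the clean data.

**Theorem 1.** *Assume (A) and (S), and let $d\ge2$. There are $\alpha_0,c,C>0$ with the following property. Let $0<\alpha\le\alpha_0$, $n\ge1$ and $T=\lceil\exp(Cn\alpha^{-d/2})\rceil$. On every $d$-dimensional grid of side $\ell\ge T$, each agent $u$ satisfies, with confidence at least $1-\exp(-cn/\sqrt\alpha)$,*
$$q(f_{t,u})\le\eta\qquad\text{for all }t\ge T .$$

We say that a bound *holds on large grids* if it holds with these quantifiers. Note that $T$ does not depend on $m$. The next result concerns a well around the initialization.

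**(T) Trap condition.** For some $R_0>0$, we have $\langle g_\rho(f),f\rangle>0$ for all $f\in\mathcal F$ with $\|f\|_K=R_0$.

**Theorem 2.** *Assume (T), and allow the stepsize to vary with time.*

*(i) If all stepsizes are at most $c(1-\gamma_M)$, then with confidence at least $1-Ce^{-c|D|}$ we have $\frac1m\sum_u\|f_{t,u}\|_K^2\le R_0^2$ for all $t$.*

*(ii) If all stepsizes are at most $c$, then for every $M$, with confidence at least $1-Cme^{-cn}$, we have $\|f_{t,u}\|_K\le R_0$ for all $t$ and $u$.*

Part (i) covers the centralized algorithm and expanders. Suppose that (A), (S) and (T) all hold, with $\mathcal C$ far from the trap, and fix a small $\alpha$. Then large grids escape when $n\le c_\alpha\log m$, and no network escapes when $n\ge C\log m$. Thus $\log m$ is the exact order of the threshold, and giving each agent more data eventually causes failure.

For piecewise constant kernels, (A) reduces to global optimality. Theorems 1 and 2 use only that $K$ is bounded and measurable, so they apply to these kernels.

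**Theorem 3.** *Take a finite measurable partition of $\mathcal X$. Let $K(x,x')=1$ if $x,x'$ lie in the same cell, and $0$ otherwise. Suppose that $y$ is bounded and that $\mathcal E$ has a unique global minimizer $f^*$ on $\mathcal H_K$. Then, for the algorithm without projection and every $\eta>0$, the bound $\|f_{t,u}-f^*\|_\infty\le\eta$ holds on large grids.*

The three topologies compared in [1] are the expander, the two-dimensional grid and the cycle. In the following example only the grid succeeds, so the outcome is not monotone in the spectral gap.

**Theorem 4.** *Take $K\equiv1$, the Welsch loss with $\sigma=1$, and no projection. Let $y=0$ with probability $\varepsilon\in(0,\frac12)$ and $y=A$ otherwise, where $A\ge A_0(\varepsilon)$ is large.*

*(i) The bound $|f_{t,u}-A|\le1$ holds on large grids.*

*(ii) Condition (T) holds with $R_0=1$, so Theorem 2 applies.*

*(iii) On a cycle with $\alpha\le1$ and $m\ge C/\sqrt\alpha$, each agent $u$ satisfies, with confidence at least $1-e^{-n/\sqrt\alpha}$, the bound $0\le f_{t,u}\le\frac12$ for all $t$.*

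The threshold $1/2$ persists for the linear kernel in every dimension.

**Theorem 5.** *Let $x$ be uniform on a Euclidean unit sphere, let $K(x,x')=x\cdot x'$, and use the Welsch loss. Let $y=F(x)+\epsilon$, where $x$, $F\in\mathcal H_K$ and the centered Gaussian noise $\epsilon$ are independent. Suppose that $F=f^*$ with probability $1-\varepsilon>\frac12$, and that $F$ has an arbitrary law otherwise. Let $\mathcal F$ be a centered ball containing $f^*$, and put $\tilde\sigma^2=\sigma^2+\operatorname{Var}\epsilon$. If*
$$\mathbb E\exp\Big(-\frac{\eta^2x_1^2}{2\tilde\sigma^2}\Big)<\frac{1-2\varepsilon}{1-\varepsilon},\tag{2.1}$$
*then $\|f_{t,u}-f^*\|_K\le\eta$ holds on large grids. On the other hand, for every $\varepsilon>0$, condition (T) holds with $R_0=1$ if the outliers have $F=0$ and $\|f^*\|_K$ is large.*

The accuracy in (2.1) is independent of $f^*$ and of the outlier law. No estimator has such a guarantee at $\varepsilon=\frac12$, where the two components can be exchanged.

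We turn to general Mercer kernels. Let $L_K$ be the integral operator, and assume the capacity condition
$$\mathcal N(\lambda)=\operatorname{Tr}\big[L_K(\lambda I+L_K)^{-1}\big]\le C_0\lambda^{-s}\quad(\lambda>0),\qquad 0<s\le1.$$
For $r>\frac12$ and $R\ge1$, take $\mathcal F=\{L_K^rg:\|g\|_\rho\le R\}$, which is compact in $\mathcal H_K$, and let $f^*\in\mathcal F$. Let $\rho=(1-\varepsilon)\rho_0+\varepsilon\rho_1$, where both components have marginal $\rho_{\mathcal X}$. Under $\rho_0$, let $y=f^*(x)+\epsilon$ with $\epsilon$ independent of $x$. As in [6, 7], we assume that $\Psi(\xi)=\mathbb E\psi(\xi-\epsilon)$ satisfies
$$\xi\Psi(\xi)>0\quad(\xi\ne0),\qquad \xi\Psi(\xi)\ge c_\Psi\xi^2\quad(|\xi|\le\kappa),\tag{2.2}$$
for some $c_\Psi>0$. This holds for Gaussian, Laplace and Cauchy noise. Put $\vartheta=(2r+1)/(2r-1)$.

**Theorem 6.** *There is $c_*>0$, depending only on $\kappa,r,\psi,c_\Psi$, such that the following hold whenever $\eta\le\frac14$ and $\varepsilon\le c_*\eta^{1+\vartheta}R^{-\vartheta}$.*

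*(i) For every $\rho_1$, the bound $\|f_{t,u}-f^*\|_K\le\eta$ holds on large grids.*

*(ii) Suppose also that $y-f^*(x)$ is symmetric given $x$ under $\rho_1$. Fix $d\ge2$, $n\ge1$ and a small $\alpha$. On the grid, run $T$ rounds with stepsize $\alpha$, then $m^4$ rounds with stepsize $m^{-3}$. Let $\hat f_u$ be the average of the iterates of agent $u$ in the second stage. Then, with $C'$ independent of $m$,*
$$\mathbb E\max_u\|\hat f_u-f^*\|_\rho\le C'|D|^{-\frac r{2r+s}},\qquad \mathbb E\max_u\|\hat f_u-f^*\|_K\le C'|D|^{-\frac{r-1/2}{2r+s}} .$$

*(iii) Take the Welsch loss, Gaussian noise and a pointwise positive kernel. If $R$ is large and $\varepsilon\ge e^{-cR^2}$, with $c$ independent of $R$, then some model in (ii) satisfies (T) with $R_0=1$ and $\min_xf^*(x)\ge cR$.*

The rates in (ii) are the minimax rates [17, 18]. Unlike those of [1], they have no logarithmic factors, keep $\sigma$ fixed, allow $n=1$ and need no moments. By (iii), the grid tolerates a contamination level polynomial in $1/R$, whereas an exponentially small level can trap the centralized algorithm.

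These results have limits. The constants are not practical, and we have not optimized the second stage. Theorems 5 and 6 use the projection, which in Theorem 6 requires knowing $L_K$, $r$ and $R$. For general kernels (A) is only a sufficient condition, and we do not know whether grids always find the global minimizer. Finally, our comparison is with centralized gradient descent and not with all centralized methods, since a server could simulate the grid.

## 3. Key decomposition and basic lemmas

**Lemma 1.** *Let $\Phi(f,z)$ be real, bounded by $B$ and $B$-Lipschitz in $f\in\mathcal F$. Let the $z_i$ be independent, and let weights $0\le p_i\le p$ sum to one. For every $\delta>0$,*
$$\mathbb P\Big(\sup_{f\in\mathcal F}\Big|\sum_ip_i\big(\Phi(f,z_i)-\mathbb E\Phi(f,z_i)\big)\Big|>\delta\Big)\le Ce^{-c/p},$$
*where $c,C$ depend only on $\mathcal F,B,\delta$.*

*Proof.* Apply Hoeffding's inequality on a finite $\delta/(4B)$-net of $\mathcal F$, using $\sum_ip_i^2\le p$. ∎

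**Lemma 2.** *Let $f^\circ\in\mathcal F$. Put $\bar f_t=\frac1m\sum_vf_{t,v}$ and*
$$\Delta_t^2=\frac1m\sum_v\|f_{t,v}-\bar f_t\|_K^2,\qquad V_t=\frac1m\sum_v\|f_{t,v}-f^\circ\|_K^2=\|\bar f_t-f^\circ\|_K^2+\Delta_t^2 .$$
*A round with stepsize $\alpha$ satisfies $\Delta_{t+1}\le\gamma_M(\Delta_t+\alpha G)$, $\sqrt{V_{t+1}}\le\sqrt{V_t}+\alpha G$, and*
$$V_{t+1}\le V_t-2\alpha\langle g_D(\bar f_t),\bar f_t-f^\circ\rangle+C\alpha(\Delta_t+\alpha).\tag{3.1}$$

*Proof.* Since $\Pi$ is nonexpansive, a local step moves each agent by at most $\alpha G$. Mixing contracts deviations from the mean by $\gamma_M$ and does not increase the mean squared distance to $f^\circ$. This gives the first two claims. For the third, use
$$\|\phi_{t,v}-f^\circ\|_K^2\le\|f_{t,v}-f^\circ\|_K^2-2\alpha\langle g_v(f_{t,v}),f_{t,v}-f^\circ\rangle+\alpha^2G^2 .$$
The inner product is Lipschitz on $\mathcal F$, so replacing $f_{t,v}$ by $\bar f_t$ changes its average by at most $C\Delta_t$. ∎

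From here to the end of Section 5 we work under the assumptions of Theorem 1. We extend the data and the iterates periodically to $\mathbb Z^d$. Then $M$ is the transition matrix of an aperiodic random walk $S_j$ with mean zero and covariance $\frac{2j}{2d+1}I$. In particular, $\mathbb E|S_j|^2\le j$ and $\mathbb E|S_j|^3\le Cj^{3/2}$. For neighbors $u,u'$ we have the standard bounds
$$\sum_v\big|[M^j]_{uv}-[M^j]_{u'v}\big|\le Cj^{-1/2},\qquad [M^j]_{uv}\le Cj^{-1/2}.\tag{3.2}$$
The first is in [19, Section 2.4]. The second follows from it by summing along a line.

We may assume $\eta<b$. Let $H(w)=\int_0^wh$. By Sard's theorem, $H$ has a regular value strictly between $0$ and $\min_{[\eta,b]}H$. Let $a$ be the largest point at which $H$ takes this value. Then
$$0<a<\eta,\qquad h(a)>0,\qquad \int_a^wh>0\quad(a<w\le b).\tag{3.3}$$

Define $\tilde q=q$ where $q\ge a$, and $\tilde q=(q^2+a^2)/(2a)$ elsewhere. This function is convex, and $q\le\tilde q\le b$ on $\mathcal F$. If $P_{\mathcal C}$ is the projection onto $\mathcal C$, its gradient is $(f-P_{\mathcal C}f)/\max\{q(f),a\}$, which has norm at most one and is $1/a$-Lipschitz. Since $\mathcal C\subset\mathcal F$, we also have $\tilde q\circ\Pi\le\tilde q$. Put
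$$w_t(u)=\tilde q(f_{t,u}),\qquad \beta_v(f)=\langle g_v(f),\nabla\tilde q(f)\rangle,\qquad \bar\beta_u(f)=\frac1k\sum_{j=1}^k\sum_v[M^j]_{uv}\beta_v(f).$$
The key decomposition splits $k$ rounds into a scalar diffusion and a locally averaged drift.

**Proposition 1.** *If $\tau=k\alpha\le1$, then for every sample and all $t,u$,*
$$w_{t+k}(u)+\tau\bar\beta_u(f_{t+k,u})\le M^kw_t(u)+C_1\tau^{3/2},$$
*where $C_1$ is independent of $k$ and $\alpha$.*

*Proof.* Write $f_{t+1}=M(f_t+e_t)$ with $\|e_{t,v}\|_K\le\alpha G$. For $j_0=\min\{t,\lceil1/\alpha\rceil\}$,
$$f_t=M^{j_0}f_{t-j_0}+\sum_{j=1}^{j_0}M^je_{t-j}.$$
The first term vanishes if $j_0=t$. By (3.2) and the boundedness of $\mathcal F$, neighbors differ by at most $C\sqrt\alpha$. Hence $\|f_{t,u}-f_{t,v}\|_K\le C\sqrt\alpha\,|u-v|$. Also $\|f_{t+j,u}-M^jf_t(u)\|_K\le j\alpha G$. Using $\mathbb E|S_j|\le\sqrt j$, we obtain
$$\sum_v[M^j]_{uv}\|f_{t+k-j,v}-f_{t+k,u}\|_K\le C\sqrt\tau\qquad(1\le j\le k).\tag{3.4}$$

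By the properties of $\tilde q$,
$$w_{t+1}(u)\le\sum_vM_{uv}\big[w_t(v)-\alpha\beta_v(f_{t,v})\big]+C\alpha^2 .$$
Iterating gives
$$w_{t+k}(u)\le M^kw_t(u)-\alpha\sum_{j=1}^k\sum_v[M^j]_{uv}\beta_v(f_{t+k-j,v})+Ck\alpha^2 .$$
The functions $\beta_v$ are uniformly Lipschitz. By (3.4), replacing their arguments by $f_{t+k,u}$ costs at most $C\tau^{3/2}$. Finally, $k\alpha^2\le\tau^{3/2}$. ∎

## 4. Estimates on barriers

By compactness and (S),
$$c_1=\min\{\langle g_{\rho'}(f),\nabla q(f)\rangle:f\in\mathcal F,\ q(f)\ge a\}>0 .$$
By (3.3), we can fix $0<\delta\le c_1/6$ such that $\int_a^wh\ge7\delta(w-a)$ on $[a,b]$. In particular $h(a)\ge7\delta$. Extend $h$ beyond $b$ by interpolating linearly to the constant $6\delta$. If this is done over a short enough interval, then $P(w)=\int_a^w(h-6\delta)$ is positive for all $w>a$.

Let $U$ solve
$$U''=(2d+1)(h(U)-6\delta)\ \text{ on }[0,\infty),\qquad U(0)=a,\quad U'(0)=0,$$
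and set $U=a$ on $(-\infty,0]$. We have $U''(0+)>0$ and $(U')^2=2(2d+1)P(U)$. Hence $U$ is nondecreasing, tends to infinity and has bounded derivative. Put $\varrho=\|U'\|_\infty/\delta$. For $z\in\mathbb Z^d$ and $0<\lambda\le1$, define
$$B_{z,\lambda}(u)=U\big(\sqrt{\lambda\alpha}\,|u-z|-\varrho\big).$$

**Lemma 3.** *If $\tau=k\alpha\le1$, then $B=B_{z,\lambda}$ satisfies*
$$M^kB-B\le\lambda\tau\,(h(B)-5\delta)+C_2\tau^{3/2},$$
*where $C_2$ is independent of $k,\alpha,\lambda$.*

*Proof.* The function $U'$ is Lipschitz, and $U''\le(2d+1)(h(U)-6\delta)$ almost everywhere on $\mathbb R$. The right side is Lipschitz, so
$$U(\xi+\theta)\le U(\xi)+U'(\xi)\theta+\tfrac{2d+1}2\big(h(U(\xi))-6\delta\big)\theta^2+C|\theta|^3 .\tag{4.1}$$
Put $x=\sqrt{\lambda\alpha}(u-z)$ and $\zeta=\sqrt{\lambda\alpha}S_k$, so that $M^kB(u)=\mathbb EU(|x+\zeta|-\varrho)$.

If $|x|\ge\varrho/2$, put $\theta=\zeta\cdot x/|x|$. Then $|x+\zeta|\le|x|+\theta+|\zeta|^2/\varrho$. Therefore
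$$M^kB(u)\le\mathbb EU(|x|-\varrho+\theta)+\delta\lambda\tau .$$
Now apply (4.1), with $\mathbb E\theta=0$ and $\mathbb E\theta^2=2\lambda\tau/(2d+1)$.

If $|x|<\varrho/2$, then $B(u)=a$ and
$$U(|x+\zeta|-\varrho)-a\le\|U'\|_\infty|\zeta|\,\mathbf 1_{|\zeta|>\varrho/2}\le C|\zeta|^3 .$$
This suffices because $h(a)>5\delta$. ∎

Fix $0<\tau_0\le1$ with $(C_1+C_2)\sqrt{\tau_0}<\delta$ and $\tau_0\operatorname{Lip}(h)\le1$. Set $k=\lfloor\tau_0/\alpha\rfloor$, so that $\tau=k\alpha\in[\tau_0/2,\tau_0]$ for small $\alpha$.

Call $B:\mathbb Z^d\to[a,\infty)$ a *barrier* if
$$M^kB(u)+2\delta\tau\le q(f)+\tau\bar\beta_u(f)\quad\text{for all }u\text{ and all }f\in\mathcal F\text{ with }q(f)>B(u).\tag{4.2}$$
This condition is empty at sites where $B(u)\ge b$.

**Lemma 4.** *If $B$ is a barrier and $w_t\le B+\delta\tau$ everywhere, then $w_{t+k}\le B$ everywhere.*

*Proof.* Suppose that $w_{t+k}(u)>B(u)$, and put $f=f_{t+k,u}$. Since $B\ge a$, we have $q(f)=w_{t+k}(u)$. Proposition 1 gives $q(f)+\tau\bar\beta_u(f)<M^kB(u)+2\delta\tau$, contradicting (4.2). ∎

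## 5. Estimates on seeds and good paths

We first plant favorable data near a site $o$. Section 7 removes the planting. Choose constants
$$\lambda_0=\frac{\delta}{2\|h\|_\infty+c_1},\qquad \varrho_1\text{ with }U(\sqrt{\lambda_0}\varrho_1-\varrho)\ge b,\qquad \nu=\frac{\delta}{2G(\varrho_1+1)} .$$
Take $\alpha$ small enough that $k\ge\max\{\varrho_1,1/\nu\}/\sqrt\alpha$. Define
$$\lambda_v=\min\big\{1,\ \lambda_0+\nu\sqrt\alpha\operatorname{dist}(v,o+\ell\mathbb Z^d)\big\},\qquad B_z=B_{z,\lambda_z}.$$
Under the *planted law* $\mathbb P_o$, the samples on the torus are independent, and those of agent $v$ have law $\lambda_v\rho+(1-\lambda_v)\rho'$.

Call a site $z$ *good* if
$$\sup_{f\in\mathcal F}|\bar\beta_u(f)-\mathbb E_o\bar\beta_u(f)|\le\delta\quad\text{whenever }|u-z|\le k .$$

**Proposition 2.** *Let $\alpha$ be small. If a nearest-neighbor path of good sites with $J$ steps joins $o$ to $z_*$, then $q(f_{t,z_*})\le a$ for all $t\ge k(J+C)$.*

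*Proof.* Let $z$ be good and $B_z(u)<b$. Then $|u-z|\le\varrho_1/\sqrt\alpha$. Under the weights defining $\bar\beta_u$, the average of $|\lambda_v-\lambda_z|$ is at most
$$\nu\sqrt\alpha\,(|u-z|+\sqrt k)\le\delta/(2G).$$
Hence, for every $f\in\mathcal F$ with $q(f)\ge a$,
$$\bar\beta_u(f)\ge\lambda_zh(q(f))+(1-\lambda_z)c_1-2\delta .\tag{5.1}$$

*Step 1: $B_z$ is a barrier if $z$ is good.* The map $w\mapsto w+\tau\lambda_zh(w)$ is nondecreasing. By (5.1), the right side of (4.2) is at least
$$B_z(u)+\tau\big[\lambda_zh(B_z(u))+(1-\lambda_z)c_1-2\delta\big].$$
By Lemma 3, the left side is at most
$$B_z(u)+\tau\big[\lambda_zh(B_z(u))-5\lambda_z\delta+3\delta\big].$$
The claim follows from $c_1\ge5\delta$.

*Step 2: $B=B_o+\theta$ is a barrier for every $\theta\ge0$.* Here $\lambda_o=\lambda_0$. The left side of (4.2) is at most $B(u)+\tau(\lambda_0\|h\|_\infty+3\delta)$. The right side is at least
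$$B(u)+\tau\big(c_1-\lambda_0(\|h\|_\infty+c_1)-2\delta\big).$$
The claim follows from $c_1\ge6\delta$ and the choice of $\lambda_0$.

*Step 3: neighboring barriers are close.* Let $z,z'$ be neighbors, and suppose that $B_{z'}(u)<b$. Then
$$B_z(u)-B_{z'}(u)\le\|U'\|_\infty\sqrt\alpha\,\big(1+|\sqrt{\lambda_z}-\sqrt{\lambda_{z'}}|\,|u-z'|\big)\le C\sqrt\alpha\le\delta\tau$$
for small $\alpha$. Since $w_t\le b$, the inequality $w_t\le B_z$ therefore implies $w_t\le B_{z'}+\delta\tau$ everywhere.

*Step 4: lower the barrier, then move it.* At any starting time we have $w_t\le B_o+i\delta\tau$ with $i=\lceil b/(\delta\tau)\rceil\le C$. By Step 2 and Lemma 4, we can decrease $i$ by one every $k$ rounds until it reaches zero. By Steps 1 and 3 and Lemma 4, we can then move the center one step along the path every $k$ rounds. At the end, $w(z_*)\le B_{z_*}(z_*)=a$. The starting time was arbitrary, so this holds at all later times. ∎

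The next proposition is the only place in the proof of Theorem 1 where $d\ge2$ is used.

**Proposition 3.** *Let $\alpha$ be small, $1\le j\le N$, $\ell\ge13kN$ and $o=(3kj,0,\dots,0)$. With $\mathbb P_o$-probability at least $1-e^{-cn/\sqrt\alpha}$, a path of at most $CkN^2$ good sites joins $o$ to $0$.*

*Proof.* Identify $i\in\mathbb Z^2$ with the site $ki\in\mathbb Z^2\times\{0\}^{d-2}$. Call $i$ *open* if all sites within distance $k$ of $ki$ are good, and *closed* otherwise. By (3.2), each sample has weight at most $C/(n\sqrt k)$ in $\bar\beta_u$. Lemma 1 shows that $i$ is closed with probability at most
$$Ck^de^{-cn\sqrt k}\le p:=e^{-c'n/\sqrt\alpha}.$$

The state of $i$ depends only on data within distance $3k$ of $ki$. Put $J=3j$ and $Q=[0,J]\times[-J,J]$. Since $\ell\ge13kN$, points of $Q$ in the same residue class modulo $7$ have independent states.

Call two points $*$-adjacent if their sup-distance is one. There are at most $64^l$ $*$-connected sets of size $l$ containing a given point. Such a set in $Q$ is entirely closed with probability at most $p^{l/49}$. So, outside an event of probability at most
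$$2\sum_{l\ge1}(64p^{1/49})^l\le e^{-cn/\sqrt\alpha},$$
the closed $*$-cluster of each point $(i,0)$, $0\le i\le J$, has at most $\min\{i,J-i\}$ points. In that case both endpoints are open, and all these clusters lie in the interior of $Q$.

We use the following theorem of Kesten; see [20]. For a finite $*$-connected set, the points outside it that are $*$-adjacent to it, and are joined to infinity by a lattice path avoiding it, form a nearest-neighbor connected set. For a closed $*$-cluster, this outer boundary is open.

Walk along the axis from $(0,0)$ to $(J,0)$. Whenever the next point is closed, follow the outer boundary of its cluster to the point just after the cluster's last point on the axis. The current point lies on that boundary, because the path already traveled and the negative axis join it to infinity. We obtain an open path in $Q$. After erasing loops it has at most $CN^2$ points, and each of its steps gives $k$ steps through good sites. ∎

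## 6. Estimates on the cycle

**Proposition 4.** *The conclusion of Theorem 4(iii) holds.*

*Proof.* Extend the cycle periodically to $\mathbb Z$ and take $u=0$. Let $\varepsilon_v$ be the fraction of zeros in $D_v$. Here $\psi(\xi)=\frac12\xi e^{-\xi^2/2}$. For $A\ge2$,
$$g_v(f)=\varepsilon_v\psi(f)-(1-\varepsilon_v)\psi(A-f)\ge\frac{\varepsilon_v}{10}-\psi(A-1)\qquad(\tfrac14\le f\le1).\tag{6.1}$$
The map $f\mapsto f-\alpha g_v(f)$ is increasing on $\mathbb R$ and preserves $[0,A]$.

Write $\partial^2$ for the second difference, so that $M-I=\partial^2/3$. Suppose that $\varphi\ge0$ on an integer interval, that $\varphi\ge A$ at its endpoints, and that
$$\tfrac13\partial^2\varphi(v)\le\alpha g_v(M\varphi(v))\tag{6.2}$$
at its interior points. Induction gives $\phi_t\le\varphi$ on the interval and $f_t\le M\varphi$ in its interior, for all $t$. The same is true if $\varphi\ge0$ satisfies (6.2) on all of $\mathbb Z$. We construct such a function with $M\varphi(0)\le\frac12$.

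Put
$$l_0=\lceil\alpha^{-1/2}\rceil,\quad l_1=\lceil9A\rceil l_0,\quad l=\big\lceil\varepsilon^{-2}(1+3\log\tfrac1\varepsilon)\big\rceil l_1,\quad J=\lceil\varepsilon^{-2nl_1}\rceil .$$
Assume $m\ge2l+1$. Since $1\le\alpha l^2\le C_\varepsilon A^2$, we can choose $A_0(\varepsilon)$ so that $24\alpha l^2\psi(A-1)\le\varepsilon$.

*The central part.* Let $\bar\varepsilon_v$ be the average of $\varepsilon_{v-l},\dots,\varepsilon_{v+l}$. By Hoeffding's inequality, $\bar\varepsilon_v\ge\varepsilon/2$ for all $|v|\le Jl_1$, except with probability
$$(2Jl_1+1)e^{-nl\varepsilon^2}\le\varepsilon^{-3nl_1}e^{-nl\varepsilon^2}\le e^{-nl_1}.$$
Define
$$\chi(v)=\frac1{2l+1}\sum_{j=1}^l\sum_{|i|<j}(j-|i|)\varepsilon_{v+i},\qquad \varphi_0=\frac12-\frac{\chi}{4l^2}.$$
Then $\partial^2\chi(v)=\bar\varepsilon_v-\varepsilon_v$, $0\le\chi\le l^2/3$ and $|\chi(v+1)-\chi(v)|\le l$. So $\varphi_0$ takes values in $[\frac5{12},\frac12]$ and has slopes at most $1/(8l_0)$ in absolute value. Wherever $\bar\varepsilon_v\ge\varepsilon/2$,
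$$\tfrac13\partial^2\varphi_0(v)=\frac{\varepsilon_v-\bar\varepsilon_v}{12l^2}\le\alpha\Big(\frac{\varepsilon_v}{10}-\psi(A-1)\Big),$$
and (6.2) follows from (6.1). If $m\le2Jl_1+1$, this covers every site and we take $\varphi=\varphi_0$.

*The two ends.* Otherwise, split each of $[1,Jl_1]$ and $[-Jl_1,-1]$ into $J$ stretches of $l_1$ sites. A stretch contains only zero outputs with probability $\varepsilon^{nl_1}$. Both sides therefore contain such a stretch, except with probability $2\exp(-\varepsilon^{-nl_1})\le2e^{-nl_1}$.

Let the stretch on the right start at $v_0$. Keep $\varphi=\varphi_0$ up to $v_0$. Continue it with $\partial^2\varphi=1/(4l_0^2)$ on $[v_0,v_0+l_0)$ and $\partial^2\varphi=0$ on $[v_0+l_0,v_0+l_1)$. Up to $v_0+l_0$, its values lie in $[\frac14,1]$. So (6.2) holds on the first part, where $g_v=\psi\ge\frac1{10}$. On the second part, the slope is at least $1/(8l_0)$, and (6.2) holds because $g_v=\psi\ge0$. At the endpoint,
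$$\varphi(v_0+l_1)\ge\frac{l_1-l_0}{8l_0}\ge A .$$
Use the mirror construction on the left. Then $M\varphi(0)=M\varphi_0(0)\le\frac12$. The total failure probability is at most $3e^{-nl_1}\le e^{-n/\sqrt\alpha}$. ∎

## 7. Proofs of main theorems

*Proof of Theorem 1.* By translation invariance, take $u=0$. Let $o_j=(3kj,0,\dots,0)$ for $1\le j\le N$, and suppose that $\ell\ge13kN$. By Propositions 2 and 3, the event
$$\Omega=\{q(f_{t,0})\le a\text{ for all }t\ge Ck^2N^2\}$$
has probability at least $1-e^{-cn/\sqrt\alpha}$ under every $\mathbb P_{o_j}$.

We remove the planting by the second moment method. Let $\mathbb P$ be the true i.i.d. law, and put $Y_j=d\mathbb P_{o_j}/d\mathbb P$. Each planting changes at most $C\alpha^{-d/2}$ agents, all within distance $k$ of $o_j$. Under $\mathbb P$, the $Y_j$ are therefore independent, have mean one, and are bounded by $\bar Y=\exp(Cn\alpha^{-d/2})$. Hence
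$$\Big|\mathbb P(\Omega)-\frac1N\sum_j\mathbb P_{o_j}(\Omega)\Big|\le\mathbb E\Big|\frac1N\sum_jY_j-1\Big|\le\sqrt{\bar Y/N}.$$
Take $N=\lceil\bar Ye^{2n/\sqrt\alpha}\rceil$. After enlarging the constant in $T$, both $13kN$ and $Ck^2N^2$ are at most $T$. Since $a<\eta$, the theorem follows on decreasing $c$ and $\alpha_0$. ∎

*Proof of Theorem 2.* By compactness, there are $c_0,\omega>0$ such that $\langle g_\rho(f),f\rangle\ge2c_0$ on the shell
$$\{f\in\mathcal F:R_0-2\omega\le\|f\|_K\le R_0\}.$$

(i) By Lemma 1, $\langle g_D(f),f\rangle\ge c_0$ on the shell with the stated confidence. Apply Lemma 2 with $f^\circ=0$. If the stepsizes are at most $c(1-\gamma_M)$, then $\Delta_t\le cG$ for all $t$. Take $c$ small. If $\sqrt{V_t}\le R_0-\omega$, then $V_{t+1}\le R_0^2$. If $R_0-\omega\le\sqrt{V_t}\le R_0$, then $\bar f_t$ lies in the shell, and (3.1) gives $V_{t+1}\le V_t$. Induction proves the claim.

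(ii) By Lemma 1 and a union bound, with the stated confidence we have $\langle g_v(f),f\rangle\ge c_0$ on the shell for every $v$. For small $\alpha$, it follows that on the shell
$$\|f-\alpha g_v(f)\|_K^2\le\|f\|_K^2-2\alpha c_0+\alpha^2G^2\le R_0^2 .$$
At smaller norms, a step moves by at most $\alpha G\le\omega$. So every local step preserves $\mathcal F\cap\{\|f\|_K\le R_0\}$, and mixing does too. ∎

*Proof of Theorem 3.* The values $\theta_j$ on the cells $\mathcal X_j$ are orthonormal coordinates on $\mathcal H_K$, and $\mathcal E=\sum_j\mathcal E_j(\theta_j)$. Let $|y|\le Y$, and take $\mathcal F=\{\max_j|\theta_j|\le Y\}$. If $\alpha\Lambda\le1$, a local step replaces $\theta_j$ by a convex combination of $\theta_j$ and observed outputs. Thus the projection never acts. Since $W'>0$, all minimizers of $\mathcal E_j$ lie in $[-Y,Y]$.

Let $\theta_j^+$ be the largest global minimizer of $\mathcal E_j$. Take $\mathcal C=\mathcal F\cap\{\theta_j\le\theta_j^+\}$, so that $q=(\theta_j-\theta_j^+)_+$ on $\mathcal F$. Condition (A) holds for every $\eta$ with $h(w)=\mathcal E_j'(\theta_j^++w)$, because
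$$\int_0^wh=\mathcal E_j(\theta_j^++w)-\mathcal E_j(\theta_j^+)>0 .$$
The event $\{x\in\mathcal X_j,\ y\le\theta_j^+\}$ has positive probability, since otherwise $\mathcal E_j'(\theta_j^+)<0$. Conditioning $\rho$ on this event gives a measure satisfying (S).

Theorem 1 now yields $\theta_j\le\theta_j^++\eta$ on large grids. Symmetrically, $\theta_j\ge\theta_j^--\eta$, where $\theta_j^-$ is the smallest global minimizer. Take a union bound over the cells and the two signs. By uniqueness, $\theta_j^+=\theta_j^-$. ∎

*Proof of Theorem 4.* Minimizing $\mathcal E$ amounts to maximizing
$$\varepsilon e^{-f^2/2}+(1-\varepsilon)e^{-(f-A)^2/2}.$$
The value at $A$ exceeds $1-\varepsilon$. For $|f-A|\ge\frac12$, the value is at most $\max\{\varepsilon,(1-\varepsilon)e^{-1/8}\}+e^{-A^2/8}$, which is less than $1-\varepsilon$ for large $A$. So all global minimizers lie within $\frac12$ of $A$. The preceding proof, which uses uniqueness only in its last line, gives (i) with $\eta=\frac12$.

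For (ii), we have $g_\rho(-1)<0$, and $g_\rho(1)\ge\varepsilon\psi(1)-\psi(A-1)>0$ for large $A$. Part (iii) is Proposition 4. ∎

*Proof of Theorem 5.* Gaussian convolution gives $\Psi(\xi)=\mathbb E\psi(\xi-\epsilon)=c_2\xi e^{-\xi^2/(2\tilde\sigma^2)}$ with $c_2>0$. By rotation invariance, the component with regression function $F$ has gradient $\omega(\|f-F\|_K)(f-F)$, where
$$\omega(w)=c_2\,\mathbb E\big[x_1^2e^{-w^2x_1^2/(2\tilde\sigma^2)}\big]$$
is positive and decreasing. Moreover $w\omega(w)=\Upsilon'(w)$, where
$$\Upsilon(w)=c_2\tilde\sigma^2\big(1-\mathbb Ee^{-w^2x_1^2/(2\tilde\sigma^2)}\big).$$

Take $\mathcal C=\{f^*\}$. The clean component gives (S). Put $w=\|f-f^*\|_K$ and $Z=\|F-f^*\|_K$. We have $\langle f-F,\nabla q(f)\rangle\ge w-Z$ and $\|f-F\|_K\ge Z-w$. Since $\omega$ is decreasing,
$$\omega(\|f-F\|_K)\langle f-F,\nabla q(f)\rangle\ge-\Upsilon'\big((Z-w)_+\big).$$
We may therefore take
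$$h(w)=(1-\varepsilon)\Upsilon'(w)-\varepsilon\,\mathbb E\Upsilon'\big((Z-w)_+\big),$$
where the expectation is over the outlier law. This function is Lipschitz, and
$$\int_0^wh\ge(1-\varepsilon)\Upsilon(w)-\varepsilon\Upsilon(\infty).$$
By (2.1), the right side is positive for $w\ge\eta$, so Theorem 1 applies.

If the outliers have $F=0$ and $\|f\|_K=1$, then $\langle g_\rho(f),f\rangle\ge\varepsilon\omega(1)-\Upsilon'(\|f-f^*\|_K)$. Since $\Upsilon'$ vanishes at infinity, (T) holds when $\|f^*\|_K$ is large. ∎

*Proof of Theorem 6.* Hölder's inequality in the eigenbasis of $L_K$ gives, for $e\in\mathcal F-\mathcal F$,
$$\|e\|_K\le(2R)^{\frac1{2r}}\|e\|_\rho^{1-\frac1{2r}},\qquad\text{equivalently}\qquad\|e\|_\rho^2\ge(2R)^{1-\vartheta}\|e\|_K^{1+\vartheta}.\tag{7.1}$$
We take $c_*$ small enough that $\varepsilon(c_\Psi+\Lambda)\le c_\Psi/2$. In particular $\varepsilon\le\frac12$.

(i) Take $\mathcal C=\{f^*\}$. For $e=f-f^*$, we have $\langle g_{\rho_0}(f),e\rangle=\int e\Psi(e)\,d\rho_{\mathcal X}$. By (2.2) and (7.1), condition (S) holds with $\rho'=\rho_0$, and the first inequality in (A) holds with
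$$h(w)=\tfrac12c_\Psi(2R)^{1-\vartheta}w^\vartheta(1-w)_+-\varepsilon G .$$
Since $b\le2\kappa^{2r-1}R$, for $\eta\le w\le b$ we have
$$\int_0^wh\ge\frac{c_\Psi(2R)^{1-\vartheta}\eta^{1+\vartheta}}{4(1+\vartheta)}-2\varepsilon G\kappa^{2r-1}R .$$
This is positive if $c_*$ is small, so Theorem 1 applies.

(ii) In this part, constants may depend on $n$ and $\alpha$, and we may assume that $m$ is large. Use Lemma 2 with $f^\circ=f^*$. For small $\alpha$, part (i) gives $\mathbb EV_T\le\frac18$. The summands of $V_T$ are bounded and depend only on data within distance $T$. Thus $\operatorname{Var}V_T\le C/m$, and $\mathbb P(V_T>\frac14)\le C/m$.

Put $\delta_D=|D|^{-r/(2r+s)}$ and, with $e=f-f^*$,
$$\Xi=\sup_{f\in\mathcal F}\frac{|\langle g_D(f)-g_\rho(f),e\rangle|}{\|e\|_\rho+\delta_D}.$$
If $\|e\|_\rho\le\theta$ and $\lambda=\theta^{1/r}$, then (7.1) gives $\|(L_K+\lambda I)^{1/2}e\|_K\le C\theta$. The maps $\xi\mapsto\xi\psi(\xi+f^*(x)-y)$ vanish at zero and are uniformly Lipschitz on $[-\kappa b,\kappa b]$. Symmetrization, the contraction inequality [21, Theorem 4.12] and Cauchy–Schwarz yield
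$$\mathbb E\sup_{\|e\|_\rho\le\theta}|\langle g_D(f)-g_\rho(f),e\rangle|\le C\theta\sqrt{\frac{\mathcal N(\lambda)}{|D|}}\le C\delta_D^2\Big(\frac\theta{\delta_D}\Big)^{1-\frac s{2r}} .$$
Summing over the shells with outer radii $\theta=2^j\delta_D$, $j\ge0$, gives $\mathbb E\Xi\le C\delta_D$.

By symmetry and the oddness of $\psi$, we have $\langle g_{\rho_1}(f),e\rangle\ge-\Lambda\|e\|_\rho^2$. Hence, for $\|e\|_K\le1$,
$$\langle g_D(f),e\rangle\ge\tfrac12c_\Psi\|e\|_\rho^2-\Xi(\|e\|_\rho+\delta_D)\ge\tfrac14c_\Psi\|e\|_\rho^2-C(\Xi+\delta_D)^2 .\tag{7.2}$$
Work on the event that $V_T\le\frac14$ and $\Xi\le c_3$, for a small constant $c_3$. Its complement has probability at most $C\delta_D$.

The eigenvalues of $M$ are $(1+2\sum_{i\le d}\cos(2\pi j_i/\ell))/(2d+1)$, so $1-\gamma_M\ge c/m$. In the second stage, Lemma 2 gives $\Delta_{T+j}\le\gamma_M^j+Cm^{-2}$.

We claim that $V_t\le1$ throughout this stage. During its first $m^2$ rounds, $\sqrt{V_t}\le\frac12+G/m$. After them, $\Delta_t\le Cm^{-2}$. If then $\sqrt{V_t}\le\frac34$, we have $V_{t+1}\le1$. If instead $\frac34\le\sqrt{V_t}\le1$, then $\frac12\le\|\bar f_t-f^*\|_K\le1$. In this case (7.1), (7.2) and (3.1) give $V_{t+1}\le V_t$ for small $c_3$ and large $m$. This proves the claim.

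We can therefore use (7.2) in (3.1) at all $m^4$ rounds and sum. The time average of $\Delta_t$ is at most $Cm^{-2}$, so
$$\frac1{m^4}\sum_{t=T}^{T+m^4-1}\|\bar f_t-f^*\|_\rho^2\le C\big[(\Xi+\delta_D)^2+m^{-1}\big].$$
Also $m^{-1}\le n\delta_D^2$ and $\|f_{t,u}-\bar f_t\|_K\le\sqrt m\,\Delta_t$. By convexity,
$$\max_u\|\hat f_u-f^*\|_\rho\le C(\Xi+\delta_D).$$
Off the event, the error is bounded because $\hat f_u\in\mathcal F$. Taking expectations proves the first rate. The second follows from (7.1) and Jensen's inequality.

(iii) Since $K>0$, the operator $L_K$ has a nonnegative unit eigenfunction $\varphi$ for its top eigenvalue. The eigenvalue equation and $\min K>0$ show that $\min\varphi>0$. Take $f^*=RL_K^r\varphi$, so that $\min f^*\ge cR$. Under $\rho_1$, let $y$ equal $0$ or $2f^*(x)$ with equal probability.

Let $f\in\mathcal F$ with $\|f\|_K=1$, so that $|f|\le\kappa$. The zero outputs contribute at least $c\varepsilon\|f\|_\rho^2\ge c\varepsilon R^{1-\vartheta}$ to $\langle g_\rho(f),f\rangle$, by (7.1). Both $\psi$ and $\Psi$ have Gaussian decay, so the other outputs contribute at least $-Ce^{-c'R^2}$. These constants do not depend on $R$. The sum is positive when $R$ is large and $\varepsilon\ge e^{-c'R^2/2}$, which proves (T). ∎

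## References

1. Z. Yu, Z. Shi, D.-X. Zhou. Theory of decentralized robust kernel-based learning. arXiv:2506.05215.
2. D. Richards, P. Rebeschini. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. NeurIPS, 2019.
3. D. Richards, P. Rebeschini, L. Rosasco. Decentralised learning with random features and distributed gradient descent. ICML, 2020.
4. Z.-C. Guo, T. Hu, L. Shi. Gradient descent for robust kernel-based regression. *Inverse Problems* 34, 2018.
5. J.-Y. Meng, Y. Mao, Z.-C. Guo. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712.
6. S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.
7. R. Zhang, Y. Mei, J. Shi, H. Xu. Robustness and tractability for non-convex M-estimators. arXiv:1906.02272.
8. J. Zeng, W. Yin. On nonconvex decentralized gradient descent. *IEEE Trans. Signal Process.* 66, 2018.
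9. B. Swenson, S. Kar, H. V. Poor, J. M. F. Moura, A. Jaech. Distributed gradient methods for nonconvex optimization: local and global convergence guarantees. arXiv:2003.10309.
10. S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory* 57, 2011.
11. A. Yedla, Y.-Y. Jian, P. S. Nguyen, H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inform. Theory* 60, 2014.
12. R. Ohashi, K. Kasai, K. Takeuchi. Multi-dimensional spatially-coupled codes. ISIT, 2013.
13. D. G. Aronson, H. F. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. *Adv. Math.* 30, 1978.
14. H. Berestycki, F. Hamel, H. Matano. Bistable traveling waves around an obstacle. *Comm. Pure Appl. Math.* 62, 2009.
15. H. F. Weinberger. Invariant sets for weakly coupled parabolic and elliptic systems. *Rend. Mat.* 8, 1975.
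16. M. Aizenman, J. L. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A* 21, 1988.
17. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.
18. G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18, 2018.
19. G. F. Lawler, V. Limic. *Random Walk: A Modern Introduction.* Cambridge University Press, 2010.
20. Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141, 2013.
21. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
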